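\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}

\begin{document}

\title[Sharp limits of an iterated Tikhonov method]{Sharp limits of the iterated fractional weighted Tikhonov method for Fredholm integral equations of the first kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the iterated fractional weighted Tikhonov method of Pang and Wang, whose $m$ steps give the rate $\delta^{2m/(2m+1)}$. We prove lower bounds for it that allow every parameter to vary with the step and with the data, and we match them with stationary a-priori choices. If the singular values have consecutive ratios bounded below, we find the saturation rate uniformly in $m$, the fractional exponent $r$ and the weight exponent $l$. For fixed $r$ and $l$, unlimited iteration saturates at $\delta(\log\frac1\delta)^{1/(2r)}$. If the ratios tend to one and $l$ is fixed, then for large smoothness $\sigma$ it takes $\sigma^{\Gamma^2/(\Gamma^2-1)+o(1)}$ steps to come within a factor $\Gamma>1$ of the optimal worst-case error as $\delta\to0$, and $\exp((\frac12+o(1))\sigma/\log\sigma)$ steps to reach it. The optimal order needs only $\lceil\sigma/2\rceil$ steps.
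\end{abstract}

\maketitle

\section{Introduction}

Ill-posed problems appear whenever a cause must be recovered from smoothed and noisy observations, as in tomography, image deblurring and geophysical prospecting. Their standard linear model is the Fredholm integral equation of the first kind. Many variants of Tikhonov regularization have been designed for it, and each brings further parameters. It is therefore useful to know the most that tuning these parameters can achieve.

Klann and Ramlau \cite{KR08} raised the Tikhonov filter to a fractional power $r$. Huckle and Sedlacek \cite{HS12} used operator dependent seminorms, which lead to a weight $(I-K^*K/\|K\|^2)^l$ in the penalty. Hanke and Groetsch \cite{HG98} analyzed the nonstationary Tikhonov iteration. In \cite{BBDS15}, Bianchi et al.\ proved that one fractional step with fixed $r$ saturates at $\delta^{2/3}$ and that $m$ steps give $\delta^{2m/(2m+1)}$, and they studied nonstationary exponents. Bianchi and Donatelli \cite{BD17} treated saturation and iteration for the weighted filters. Pang and Wang \cite{PW25} combined the power with the weight. They showed that $m$ steps of the mixed method have optimal order for smoothness $\sigma\le2m$, with best rate $\delta^{2m/(2m+1)}$. The constant in this rate is an unspecified function of $m$, $r$ and $l$, so the rate does not tell what happens when these parameters grow. General saturation theories were given by Math\'e \cite{M04} and Herdman et al.\ \cite{HST11}, for families with one parameter.

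The constants have their own history. Melkman and Micchelli \cite{MM79} described the best possible worst-case error. Vainikko \cite{V87} asked which classical methods attain it, and found that the Tikhonov method does for $\sigma\le2$, while the continuous version of the Landweber iteration does so only on a bounded range of $\sigma$. Schr\"oter and Tautenhahn \cite{ST94} obtained optimal methods by replacing $K^*K$ with a power of it, which gives a different family from the one studied here. More recently, Kim et al.\ \cite{K26} showed for random design regression that monotone filters separated from step functions can be much worse than spectral cut-off. Our bounds also come from the width of a filter's transition, which we have to determine precisely as a function of $m$, $r$ and $l$.

In this paper, we determine how far the results of \cite{PW25} can be improved by any choice of parameters, nonstationary and a-posteriori choices included. Let $\mu_j$ be the singular values of $K$, with $\mu_1=1$. Put $L=\log(1/\delta)$ and
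\begin{equation}\label{eq:S}
S(m,r,t)=\left(\frac{(2+m)^{1/r}-1}{(2+m/t)^{1/r}-1}\right)^{1/2},\qquad
S(m,\infty,t)=\left(\frac{\log(2+m)}{\log(2+m/t)}\right)^{1/2}.
\end{equation}
\begin{enumerate}
\item Suppose $\inf\mu_{j+1}/\mu_j>0$. Theorem \ref{thm:law} gives the saturation rate for solutions with $K^*Kx\ne x$, with constants independent of $m$, $r$ and $l$. For fixed $l$ the rate is
\[
\delta^{\frac{2m}{2m+1}}\,S(m,r,L).
\]
If $r$ is also fixed, no number of steps improves on $\delta L^{1/(2r)}$. In the usual $o(\cdot)$ form, this last statement needs no condition on the ratios (Theorem \ref{thm:unlimited}).
\item Suppose again $\inf\mu_{j+1}/\mu_j>0$. For $1\le\sigma\le2m$ and small $\delta$, the best constant in the optimal order estimate has size $S(m,r,\sigma)$ (Theorem \ref{thm:const}).
\item Suppose $\mu_{j+1}/\mu_j\to1$, $l$ is fixed and $r$ is unrestricted. Let $N(\sigma,\Gamma)$ be the least number of steps that brings the error within a factor $\Gamma$ of the optimal one as $\delta\to0$. Then, as $\sigma\to\infty$,
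\begin{equation}\label{eq:count}
\log N(\sigma,\Gamma)\sim\frac{\Gamma^2}{\Gamma^2-1}\log\sigma\quad(\Gamma>1),\qquad
\log N(\sigma,1)\sim\frac{\sigma}{2\log\sigma}
\end{equation}
(Theorems \ref{thm:lower} and \ref{thm:upper}).
\end{enumerate}
To our knowledge these results are new already for $l=0$, that is, for the fractional iteration of \cite{BBDS15}. Two tools are classical: testing with noise along one singular vector \cite[Proposition 5.3]{EHN96}, and the weighted Cauchy--Schwarz test for optimality \cite{MM79,V87}. The main new steps are Lemma \ref{lem:steep}, which bounds the steepness of all nonstationary filters at once, and the use of very small data in Theorem \ref{thm:lower} to control a-posteriori rules.

Section \ref{sec2} fixes the notation and collects elementary estimates. Section \ref{sec3} contains the lower bounds and the matching constructions. Section \ref{sec4} evaluates them for an example, and Section \ref{sec5} concludes.

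\section{Preliminaries}\label{sec2}

We first describe the equation, then the method, and then three functions used in the proofs.

\subsection{Fredholm integral equation of the first kind}
A square integrable kernel turns $\int_0^1K(s,t)x(s)\,ds=y(t)$ into an equation $Kx=y$ with a compact operator. Throughout, $K:X\to Y$ is a compact injective operator between infinite dimensional real Hilbert spaces. Its singular system is $(\mu_j,x_j,y_j)$, scaled so that $1=\mu_1\ge\mu_2\ge\cdots>0$. The data satisfy $\|y^\delta-Kx\|\le\delta$. We put
\[
\kappa=\inf_j\mu_{j+1}/\mu_j .
\]
If $\kappa>0$, every interval $[s,s/\kappa]$ with $0<s\le1$ contains a singular value.

\begin{example}\label{ex}
For $K(s,t)=\pi^2\min\{s,t\}(1-\max\{s,t\})$ on $L^2(0,1)$ we have $\mu_j=j^{-2}$ and $x_j=y_j=\sqrt2\sin j\pi t$. Here $\kappa=1/4$ and $\mu_{j+1}/\mu_j\to1$.
\end{example}

For $\sigma,E>0$ let $X_{\sigma,E}=\{(K^*K)^{\sigma/2}z:\|z\|\le E\}$, and put
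\[
\mu_*=(\delta/E)^{\frac1{\sigma+1}},\qquad
\omega=\delta^{\frac{\sigma}{\sigma+1}}E^{\frac1{\sigma+1}}=\delta/\mu_*=E\mu_*^\sigma .
\]
It is classical that a suitable method has worst-case error at most $\omega$ on $X_{\sigma,E}$ \cite{MM79,V87}. If $\mu_j\ge\mu_*$, both vectors $\pm(\delta/\mu_j)x_j$ lie in $X_{\sigma,E}$ and fit the data $y^\delta=0$. So when $\mu_{j+1}/\mu_j\to1$, no method has worst-case error below $(1-o(1))\omega$ as $\delta\to0$.

\subsection{The fractional weighted Tikhonov method and its iteration}
For $\alpha>0$, $r\ge\frac12$ and an integer $l\ge0$, the filter function of \cite{PW25} is
\[
q_l^r(\alpha,\mu)=\Big(1+\frac{\alpha}{\tau_l(\mu)}\Big)^{-r},\qquad
\tau_l(\mu)=\frac{\mu^2}{(1-\mu^2)^l},
\]
with $q_l^r$ extended continuously to $\mu=1$. Note that $\tau_l(\mu)/\mu^2$ is nondecreasing and at least $1$. The associated operator is $R^r_{\alpha,l}y=\sum_j\mu_j^{-1}q_l^r(\alpha,\mu_j)(y,y_j)x_j$.

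\begin{definition}
A \emph{scheme} is a finite list $P=(\alpha_k,r_k,l_k)_{k=1}^n$ of such parameters, $n\ge1$. Its output is $R_Py^\delta=x^n$, where
\begin{equation}\label{eq:iter}
x^0=0,\qquad x^k=x^{k-1}+R^{r_k}_{\alpha_k,l_k}(y^\delta-Kx^{k-1}).
\end{equation}
For $m\ge1$, $\frac12\le r\le\infty$ and $l\ge0$, the class $\PP(m,r,l)$ consists of the schemes with $n\le m$, all $r_k\le r$ and all $l_k\le l$. For finite $r$, the \emph{stationary scheme} repeats one triple $(\alpha,r,l)$ exactly $m$ times.
\end{definition}

The stationary scheme is the iteration of \cite{PW25}. For any scheme we write
\[
\rho(\mu)=\prod_{k}\big(1-q^{r_k}_{l_k}(\alpha_k,\mu)\big),\qquad Q=1-\rho,\qquad H=-\log\rho .
\]
The function $\rho$ is nonincreasing, and $0<\rho<1$ on $(0,1)$. Induction on $k$ shows that $Q$ is the filter function of $R_P$, so
\begin{equation}\label{eq:err}
(x-R_Py^\delta,x_j)=\rho(\mu_j)(x,x_j)-\frac{Q(\mu_j)}{\mu_j}(y^\delta-Kx,y_j).
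\end{equation}

\begin{definition}
The best error of the class $\PP(m,r,l)$ at $x$ is
\[
\Delta(x,\delta)=\Delta(x,\delta;m,r,l)=\sup_{\|y^\delta-Kx\|\le\delta}\ \inf_{P\in\PP(m,r,l)}\|x-R_Py^\delta\| .
\]
\end{definition}

A lower bound for $\Delta$ applies to every parameter choice rule, even one that knows $x$.

\subsection{Auxiliary functions}
The letters $c,C$ denote positive absolute constants, and $\asymp$ means two-sided comparison with such constants. For $z\ge1$ and $u,h>0$ put
\[
\Psi_r(z)=r(z^{1/r}-1),\quad g_r(u)=-\log\big(1-(1+u/r)^{-r}\big),\quad
T_r(h)=\Psi_r\Big(\frac1{1-e^{-h}}\Big).
\]
For $r=\infty$ we take the limits $\Psi_\infty(z)=\log z$ and $g_\infty(u)=-\log(1-e^{-u})$. The functions $g_r$ and $T_r$ are mutually inverse decreasing bijections of $(0,\infty)$. For $t\ge1$ we have $S(m,r,t)^2=\Psi_r(2+m)/\Psi_r(2+m/t)$, and we put
\[
\Theta(m,r,t)=e^{-t/m}S(m,r,t)^{-2}.
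\]

\begin{lemma}\label{lem:aux}
Let $\frac12\le r\le\infty$ and $t\ge1$.
\begin{itemize}
\item[(a)] $\Psi_r(bz)\le2b^2\Psi_r(z)$ for $b\ge1$ and $z\ge2$.
\item[(b)] $T_r(h)\asymp e^{-h}\Psi_r(2+1/h)$ for $h>0$. In particular,
\[
T_r(t/m)\asymp\Theta(m,r,t)\Psi_r(2+m),\qquad T_r(1/m)\asymp\Psi_r(2+m).
\]
\item[(c)] $S$ increases with $t$, $\ 1\le S(m,r,t)\le\sqrt2\min\{t,m+1\}$, and $S(m,r,2t)^2\le8S(m,r,t)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
From $\Psi_r(z)=\int_1^zu^{1/r-1}du$ we get $\log z\le\Psi_r(z)\le(z^2-1)/2$. Part (a) follows from $\Psi_r(bz)=b^{1/r}\Psi_r(z)+\Psi_r(b)$ and $\Psi_r(z)>\frac12$. Part (c) follows from (a).

For (b), let $z=1/(1-e^{-h})$. If $h\ge\log2$, then $e^{-h}\le\log z\le\Psi_r(z)\le\frac32(z-1)\le3e^{-h}$, and $\Psi_r(2+1/h)\asymp1$. If $h\le\log2$, then $\max\{2,1/h\}\le z\le1+1/h$. Hence $z\le2+1/h\le2z$, and (a) applies.
\end{proof}

\section{Limits of the iterated Tikhonov regularization method}\label{sec3}

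In this section, we first bound how fast a filter can pass from $0$ to $1$. We then deduce the saturation rate, the constants on source sets and the number of steps.

\subsection{Steepness of the filters}

\begin{lemma}\label{lem:steep}
Let $P\in\PP(m,r,l)$, $0<s<\mu<1$ and $\theta=\tau_l(s)/\tau_l(\mu)$. Then
\[
T_r\big(H(\mu)/m\big)\ge c_0\,\theta\,T_r\big(H(s)/m\big),
\]
where $c_0>0$ is absolute. For $1\le r\le\infty$ one can take $c_0=1$.
\end{lemma}

\begin{proof}
Let $h_k=-\log(1-q^{r_k}_{l_k}(\alpha_k,\cdot))$, so that $H=\sum h_k$. Then $T_r(h_k)=\Psi_r((1+u_k)^{r_k})$ with $u_k=\alpha_k/\tau_{l_k}$. Since $l_k\le l$, we have $u_k(\mu)\ge\theta u_k(s)$. Since $r_k\le r$, the function $u\mapsto\Psi_r((1+u)^{r_k})$ is concave, and it is increasing and vanishes at $0$. Therefore
\begin{equation}\label{eq:onestep}
T_r(h_k(\mu))\ge\theta\,T_r(h_k(s)).
\end{equation}

Let $r\ge1$. Then \eqref{eq:onestep} says $h_k(\mu)\le\Phi(h_k(s))$, where $\Phi(h)=g_r(\theta T_r(h))$, extended continuously by $\Phi(0)=0$. We claim that $\Phi$ is concave. Put
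\begin{equation}\label{eq:d}
d_r(u)=-ug_r'(u)=\frac{u}{(1+u/r)((1+u/r)^r-1)},\qquad d_\infty(u)=\frac u{e^u-1}.
\end{equation}
With $w=u/(r+u)$, differentiation gives
\[
\frac{ud_r'(u)}{d_r(u)}=1-w-\Big(\int_0^1(1-zw)^{r-1}dz\Big)^{-1},\qquad
\frac{ud_\infty'(u)}{d_\infty(u)}=1-\Big(\int_0^1e^{-zu}dz\Big)^{-1}.
\]
Both expressions are negative and decreasing in $u$. So $d_r$ decreases, and $d_r(\theta u)/d_r(u)$ increases with $u$. This quotient equals $\Phi'(g_r(u))$, and $g_r$ decreases, which proves the claim. Put $h_k=0$ for $n<k\le m$. Jensen's inequality gives $H(\mu)/m\le\Phi(H(s)/m)$, which is the assertion with $c_0=1$.

Let $\frac12\le r<1$ and $\widetilde T(h)=(e^{rh}-1)^{-1/r}$. By Lemma \ref{lem:aux}(b), $\widetilde T\asymp T_r$: both have size $h^{-1/r}$ for $h\le1$ and $e^{-h}$ for $h\ge1$. So \eqref{eq:onestep} gives $\widetilde T(h_k(\mu))\ge c\theta\widetilde T(h_k(s))$ with $c\le1$. Equivalently, $h_k(\mu)\le\widetilde\Phi(h_k(s))$, where
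\[
\widetilde\Phi(h)=\frac1r\log\big(1+(c\theta)^{-r}(e^{rh}-1)\big).
\]
This function vanishes at $0$, and it is concave because $(c\theta)^{-r}\ge1$. Jensen's inequality gives $\widetilde T(H(\mu)/m)\ge c\theta\widetilde T(H(s)/m)$, and we use $\widetilde T\asymp T_r$ again.
\end{proof}

The first formula of the next lemma shows that, for finite $r\ge1$, the stationary scheme gives equality in Lemma \ref{lem:steep}.

\begin{lemma}\label{lem:stat}
For the stationary scheme with $a=r\alpha$, and for $0<s<1$,
\[
T_r\big(H(s)/m\big)=\frac a{\tau_l(s)},\qquad Q(s)^2\le2\Psi_r(2+m)\frac{\tau_l(s)}a .
\]
\end{lemma}

\begin{proof}
With $q=q_l^r(\alpha,s)$, both sides of the identity equal $\Psi_r(1/q)$. It remains to show $Q^2\Psi_r(1/q)\le2\Psi_r(2+m)$. If $1/q\le2+m$, use $Q\le1$. Otherwise use $Q\le mq$ and Lemma \ref{lem:aux}(a) with $z=2+m$ and $b=1/(q(2+m))$.
\end{proof}

\begin{lemma}\label{lem:test}
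There is an absolute constant $M\ge1$ with the following properties. Let $x\in X$, $\mu_i<1$, $\xi=|(x,x_i)|$, $t\ge1$ and $\Theta=\Theta(m,r,t)$.
\begin{itemize}
\item[(a)] Let $\mu_j<\mu_i$ and $\tau_l(\mu_j)\ge M\Theta\tau_l(\mu_i)$. Take $y^\delta=Kx-\delta y_j$ if $(x,x_j)\ge0$, and $y^\delta=Kx+\delta y_j$ otherwise. Then for every $P\in\PP(m,r,l)$,
\[
\|x-R_Py^\delta\|\ge\min\{\xi e^{-t},\ \delta/(2\mu_j)\}.
\]
\item[(b)] Let $\kappa>0$, and let $\nu\in(0,1)$ satisfy $\tau_l(\nu)\ge\Theta\tau_l(\mu_i)/8$. Then
\[
\Delta(x,\delta)\ge\min\{\xi e^{-t},\ \kappa\delta/(6M\nu)\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:err}, the error is at least $Q(\mu_j)\delta/\mu_j$ and at least $\rho(\mu_i)\xi$. If $H(\mu_j)\ge1$, then $Q(\mu_j)>\frac12$. If $H(\mu_j)<1$, Lemmas \ref{lem:steep} and \ref{lem:aux}(b) give
\[
T_r(H(\mu_i)/m)\ge c_0M\Theta\,T_r(1/m)\ge T_r(t/m)
\]
for a large enough absolute $M$. Then $\rho(\mu_i)\ge e^{-t}$.

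(b) If $3M\nu<\kappa\mu_i$, choose $\mu_j\in[3M\nu,3M\nu/\kappa]$. Then $\mu_j<\mu_i$ and $\tau_l(\mu_j)\ge9M^2\tau_l(\nu)$, so (a) applies. Otherwise take the data of (a) with $j=i$. By \eqref{eq:err}, the error is at least
\[
\rho(\mu_i)\xi+(1-\rho(\mu_i))\delta/\mu_i\ge\min\{\xi,\ \kappa\delta/(3M\nu)\}.\qedhere
\]
\end{proof}

\subsection{Saturation}
Recall that $L=\log(1/\delta)$.

\begin{theorem}\label{thm:law}
There are absolute constants $c,C,\delta_0>0$ such that the following holds for all $0<\delta\le\delta_0$ and all $m,r,l$. Let $\mu_i<1$, and let $\nu\in(0,\mu_i)$ be the unique solution of
\begin{equation}\label{eq:nu}
\frac{\nu^{2+1/m}}{(1-\nu^2)^l}=\frac{\delta^{1/m}}{S(m,r,L)^2}\cdot\frac{\mu_i^{2+1/m}}{(1-\mu_i^2)^l}.
\end{equation}
\begin{itemize}
\item[(a)] If $\kappa>0$, then $\Delta(x,\delta)\ge\min\{\mu_i|(x,x_i)|,\,c\kappa\}\,\delta/\nu$ for every $x\in X$.
\item[(b)] If $x\in\operatorname{span}\{x_1,\dots,x_i\}$, then $\Delta(x,\delta)\le(\mu_i\|x\|+C)\,\delta/\nu$. For finite $r$, the stationary scheme achieves this bound with $\alpha$ depending only on $\delta,m,r,l,\mu_i$.
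\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:nu}, $(\nu/\mu_i)^{2+1/m}\ge\delta^{1/m}S(m,r,L)^{-2}$. Lemma \ref{lem:aux}(c) then gives $\nu/\mu_i\ge\delta^{1/3}/(\sqrt2L)$. Define $t$ by $e^{-t}=\mu_i\delta/\nu$. For a small absolute $\delta_0$ we obtain $1\le L/2\le t\le L$. Equation \eqref{eq:nu} reads $\tau_l(\nu)=e^{-t/m}S(m,r,L)^{-2}\tau_l(\mu_i)$. With $\Theta=\Theta(m,r,t)$, Lemma \ref{lem:aux}(c) yields
\[
\Theta\tau_l(\mu_i)/8\le\tau_l(\nu)\le\Theta\tau_l(\mu_i).
\]
Part (a) now follows from Lemma \ref{lem:test}(b).

For (b), let $r<\infty$ and take the stationary scheme with $a=r\alpha=\tau_l(\mu_i)T_r(t/m)$. Then $\rho(\mu_i)=e^{-t}$, so $\|x-R_PKx\|\le\|x\|\mu_i\delta/\nu$. Lemma \ref{lem:aux}(b) gives $a\ge c\,\tau_l(\nu)\Psi_r(2+m)$. By Lemma \ref{lem:stat},
\[
Q(s)^2\le C\tau_l(s)/\tau_l(\nu)\le Cs^2/\nu^2\qquad(s\le\nu).
\]
For $s\ge\nu$ we have $Q(s)/s\le1/\nu$. Hence $\|R_P\|\le C/\nu$, which proves (b). The case $r=\infty$ follows by letting $r\to\infty$, since the classes increase with $r$ and $\nu$ converges.
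\end{proof}

For fixed $l$ the rate becomes explicit, and there is a converse result. Call $x$ \emph{finite} if it is a finite linear combination of the $x_j$.

\begin{corollary}\label{cor}
Let $\kappa>0$, let $l$ be fixed and let $K^*Kx\ne x$. Let $m=m(\delta)$ and $r=r(\delta)$ be arbitrary, and put $G=\delta^{2m/(2m+1)}S(m,r,L)$. As $\delta\to0$:
\begin{itemize}
\item[(a)] $\liminf\Delta(x,\delta)/G>0$, and $\Delta(x,\delta)=O(G)$ if $x$ is finite.
\item[(b)] If $m(\delta)\to\infty$ and $\Delta(x,\delta)=O(G)$, then $x$ is finite.
\item[(c)] $\Delta(x,\delta)=O(\delta)$ if and only if $x$ is finite and there is $\varepsilon>0$ such that $m\ge L^{1+\varepsilon}$ and $r\ge\varepsilon\log L$ for all small $\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
Lemma \ref{lem:aux}(c) gives $1\le S^{1/(2m+1)}\le2$. So \eqref{eq:nu} implies
\begin{equation}\label{eq:G}
\frac{(1-\mu_i^2)^{l/2}}{2\mu_i}\,G\le\frac\delta\nu\le\frac G{\mu_i}.
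\end{equation}
There is an $i$ with $\mu_i<1$ and $(x,x_i)\ne0$, so (a) follows from Theorem \ref{thm:law}.

For (b), take any such $i$ and put $\gamma=\mu_i|(x,x_i)|$. By linearity, $\Delta(x,\delta)=\gamma\Delta(x/\gamma,\delta/\gamma)$ with the same $m,r,l$. Apply Theorem \ref{thm:law}(a) and \eqref{eq:G} to the right-hand side. Since $\log(\gamma/\delta)\ge L/2$ for small $\delta$, and $\gamma^{1/(2m+1)}\to1$, we get
\[
\liminf\Delta(x,\delta)/G\ge c\kappa(1-\mu_i^2)^{l/2}/\mu_i .
\]
If $x$ is not finite, these lower bounds are unbounded in $i$.

For (c), note that $G/\delta=e^{L/(2m+1)}S(m,r,L)\ge1$. If this is bounded, then $L=O(m)$. By (a) and (b), $\Delta=O(\delta)$ therefore holds exactly when $x$ is finite, $L=O(m)$ and $S(m,r,L)=O(1)$. Assume $L=O(m)$, and put $v=\log(2+m/L)$ and $w=\log(2+m)-v=\log L+O(1)$. From $S^2=\int_0^{v+w}e^{z/r}dz\big/\int_0^ve^{z/r}dz$ we obtain
\[
\max\{1+w/v,\ e^{w/r}\}\le S^2\le(1+w/v)e^{w/r}.
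\]
Thus $S=O(1)$ if and only if $\log L=O(v)$ and $\log L=O(r)$. These are the stated conditions.
\end{proof}

Next we remove both the bound on the number of steps and the assumption $\kappa>0$.

\begin{theorem}\label{thm:unlimited}
Fix $r<\infty$ and $l$, and let $P(\delta,y^\delta)\in\bigcup_m\PP(m,r,l)$ be any parameter choice rule. If
\[
\sup\{\|x-R_{P(\delta,y^\delta)}y^\delta\|:\|y^\delta-Kx\|\le\delta\}=o\big(\delta L^{\frac1{2r}}\big)\qquad(\delta\to0),
\]
then $K^*Kx=x$. For every finite $x$, the stationary scheme with $m=\lceil L\rceil$ and a suitable $\alpha(\delta)$ has error $O(\delta L^{1/(2r)})$.
\end{theorem}

\begin{proof}
Suppose $\xi=|(x,x_i)|>0$ and $\mu_i<1$. For $\mu_j<\mu_i$ put
\[
t_j=\big(2M\tau_l(\mu_i)/\mu_j^2\big)^r,\qquad\delta_j=2\mu_j\xi e^{-t_j}.
\]
As $m\to\infty$, $\Theta(m,r,t_j)\to t_j^{-1/r}$. So the hypothesis of Lemma \ref{lem:test}(a) holds for all large $m$. The data in that lemma do not depend on $m$, and the classes increase with $m$. At noise level $\delta_j$, every scheme in their union therefore has error at least $\delta_j/(2\mu_j)$ on these data. As $j\to\infty$ we have $\log(1/\delta_j)\sim t_j$, and $1/\mu_j$ is a constant multiple of $t_j^{1/(2r)}$. This contradicts the assumption.

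The last claim follows from Theorem \ref{thm:law}(b) and \eqref{eq:G}, neither of which uses $\kappa>0$.
\end{proof}

The exception $K^*Kx=x$ is real. If $l\ge1$, then $q_l^r(\alpha,1)=1$, so one step has no approximation error at such an $x$. With $\alpha=\delta^{1/3}$, the total error is $O(\delta^{5/6})$. The conclusion $x=0$ in \cite[Theorem 3.3]{PW25} therefore needs the same exception when $l\ge1$.

\subsection{The constant in the optimal order estimate}

\begin{theorem}\label{thm:const}
Let $\kappa>0$, $1\le\sigma\le2m$ and $(l+1)\mu_*^2\le\kappa^2/110$. Then
\[
c\kappa^2S(m,r,\sigma)\,\omega\le\sup_{x\in X_{\sigma,E}}\Delta(x,\delta)\le C\,S(m,r,\sigma)\,\omega .
\]
For finite $r$, the stationary scheme achieves the upper bound with an a-priori $\alpha$.
\end{theorem}

\begin{proof}
Write $S=S(m,r,\sigma)$. Choose $\mu_i\in[e^2\mu_*,e^2\mu_*/\kappa]$. Then $(l+1)\mu_i^2\le\frac12$, so $\tau_l(s)\le2s^2$ for $s\le\mu_i$. Apply Lemma \ref{lem:test}(b) with $x=E\mu_i^\sigma x_i$, $t=\sigma$ and $\nu=\mu_i/S$. This is allowed because $\tau_l(\nu)\ge\mu_i^2/S^2\ge\Theta\tau_l(\mu_i)/2$. We get
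\[
\Delta(x,\delta)\ge\min\{e^\sigma,\ \kappa^2S/(6Me^2)\}\,\omega .
\]
Since $e^\sigma\ge\sqrt2\sigma\ge S$, the lower bound follows.

For the upper bound we may assume $r<\infty$, as before. Put $\beta=2m/\sigma\ge1$ and $B=\Psi_r(2+\beta/2)$. For every $h>0$ we have $2+\beta/2\le2(1+(\beta-1)h)(2+1/h)$. Lemma \ref{lem:aux}(a),(b) gives an absolute $C_1$ with
\[
B\le8(1+(\beta-1)h)^2\,\Psi_r(2+1/h)\le C_1e^{\beta h}T_r(h).
\]
Take the stationary scheme with $a=r\alpha=B\mu_*^2/C_1$. For $0<s<1$ and $h=H(s)/m$, Lemma \ref{lem:stat} gives
\[
\rho(s)^{2/\sigma}s^2\le e^{-\beta h}\tau_l(s)=\frac a{e^{\beta h}T_r(h)}\le\mu_*^2 .
\]
The resulting bound extends to $s=1$ by continuity, so $\|x-R_PKx\|\le\omega$ on $X_{\sigma,E}$. The same lemma gives $Q(s)^2\le4C_1S^2s^2/\mu_*^2$ for $s\le\mu_*$, while $Q(s)/s\le1/\mu_*$ for $s\ge\mu_*$. Hence $\delta\|R_P\|\le CS\omega$.
\end{proof}

At the endpoint $\sigma=2m$ of \cite[Theorem 3.5]{PW25} we have $S^2\asymp\Psi_r(2+m)$. So the constant in front of $\delta^{2m/(2m+1)}E^{1/(2m+1)}$ grows like $m^{1/(2r)}$ for fixed $r$. Raising $r$ reduces this growth to $\sqrt{\log m}$, and no further.

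\subsection{The number of steps needed for a given constant}
We now leave the fractional exponents unrestricted and prescribe the constant.

\begin{definition}
Fix $K$, $E$ and $l$. An \emph{$m$-step rule} is any map $(\delta,y^\delta)\mapsto P(\delta,y^\delta)\in\PP(m,\infty,l)$. It may depend on $K$, $\sigma$ and $E$. Its worst-case error is
\[
\FF(\delta)=\sup\{\|x-R_{P(\delta,y^\delta)}y^\delta\|:x\in X_{\sigma,E},\ \|y^\delta-Kx\|\le\delta\}.
\]
For $\Gamma\ge1$, let $N(\sigma,\Gamma)$ be the least $m$ for which some $m$-step rule has $\liminf_{\delta\to0}\FF(\delta)/\omega\le\Gamma$. If there is none, put $N(\sigma,\Gamma)=\infty$.
\end{definition}

In the rest of this section $p=\sigma+1$ and $\Lambda=\log p$.

\begin{theorem}\label{thm:lower}
Suppose $\mu_{j+1}/\mu_j\to1$.
\begin{itemize}
\item[(a)] For fixed $\Gamma>1$, $\ \liminf_{\sigma\to\infty}\log N(\sigma,\Gamma)/\log\sigma\ge\Gamma^2/(\Gamma^2-1)$.
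\item[(b)] Let $\lambda>1$ and $W=\frac\sigma2\log\lambda-\log\frac{\lambda-1+4/p}2$. If $W>0$, then
\begin{equation}\label{eq:explicit}
N(\sigma,1)\ge\Lambda\Big(e^{-1}(W/\Lambda)^{1/\log\lambda}-1\Big).
\end{equation}
In particular, $\log N(\sigma,1)\ge(\frac12+o(1))\sigma/\log\sigma$ as $\sigma\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\sigma$, an $m$-step rule and a sequence $\delta\to0$ along which $\limsup\FF(\delta)/\omega\le\Gamma$. All limits in $\delta$ are taken along this sequence or subsequences of it. Since $\mu_{j+1}/\mu_j\to1$, for every $\lambda'>0$ there are indices $j=j(\delta)$ with $\mu_j^2/\mu_*^2\to\lambda'$. We say that they \emph{represent} $\lambda'$. Shifting them by at most two, we can make them avoid two other given index sequences.

Let $j_0,j_1$ represent $\lambda_0<\lambda_1$. Since $l$ is fixed, $\tau_l(\mu_{j_0})/\tau_l(\mu_{j_1})\to\lambda_0/\lambda_1$. Apply Lemma \ref{lem:steep} with $r=\infty$. For any schemes that the rule selects, every limit point $(\rho_0,\rho_1)\in[0,1]^2$ of $(\rho(\mu_{j_0}),\rho(\mu_{j_1}))$ satisfies
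\begin{equation}\label{eq:two}
1-\rho_1^{1/m}\le\big(1-\rho_0^{1/m}\big)^{\lambda_0/\lambda_1}.
\end{equation}

(a) Fix $0<\theta<\Gamma^{-2}$, and choose $\lambda_0<\Gamma^{-2}$ and $\lambda_1>1$ with $\lambda_0/\lambda_1=\theta$. Test the rule on $x=E\mu_{j_1}^\sigma x_{j_1}$ and $y^\delta=Kx+\delta y_{j_0}$. By \eqref{eq:err},
\[
1-\rho_0\le\Gamma\sqrt{\lambda_0}<1,\qquad\rho_1\le\Gamma\lambda_1^{-\sigma/2}.
\]
So there are $b_0,b_1>0$, independent of $\sigma$ and $m$, with $\rho_0\ge e^{-b_0}$ and $\rho_1\le e^{-b_1\sigma}$ for large $\sigma$. By \eqref{eq:two},
\[
1-e^{-b_1\sigma/m}\le(1-e^{-b_0/m})^\theta\le(b_0/m)^\theta .
\]
As $\sigma\to\infty$, the first inequality forces $m\to\infty$, and then the second forces $\sigma/m\to0$. Thus $b_1\sigma/(2m)\le(b_0/m)^\theta$ for large $\sigma$, and $\liminf\log m/\log\sigma\ge1/(1-\theta)$. Let $\theta\uparrow\Gamma^{-2}$.

(b) Now $\Gamma=1$. Let $j_0,j_1$ represent $1$ and $\lambda$, and put $b=\lambda^{\sigma/2}$. For $\varepsilon>0$ give the rule the data
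\[
y^\delta=\varepsilon\omega K(x_{j_0}+b\,x_{j_1}),
\]
and pass to a subsequence along which $(\rho(\mu_{j_0}),\rho(\mu_{j_1}))$ has a limit $(\rho_0^\varepsilon,\rho_1^\varepsilon)$. We compare the output with many solutions that fit these same data.

Let $z\in\mathbb R$ be such that
\[
U=1-\varepsilon^2(z^2+4),\qquad V=1-\varepsilon^2\big((z-1)^2+\lambda\big)
\]
are positive. Let $j_2\notin\{j_0,j_1\}$ represent $\lambda_2=(V/U)^{1/p}$. For $\zeta^2<U^{1/p}V^{\sigma/p}$ put
\[
x=\omega\big(\varepsilon z\,x_{j_0}+\varepsilon(b+1)x_{j_1}+\zeta x_{j_2}\big).
\]
We have $\zeta^2\lambda_2^{-\sigma}<U$ and $\zeta^2\lambda_2<V$. As $\delta\to0$,
\begin{align*}
\|(K^*K)^{-\sigma/2}x\|^2/E^2&\to\varepsilon^2\big(z^2+(1+1/b)^2\big)+\zeta^2\lambda_2^{-\sigma}<1,\\
\|Kx-y^\delta\|^2/\delta^2&\to\varepsilon^2\big((z-1)^2+\lambda\big)+\zeta^2\lambda_2<1 .
\end{align*}
So $(x,y^\delta)$ is admissible in the definition of $\FF(\delta)$ for small $\delta$. Divide the squared error by $\omega^2$, let $\delta\to0$, and then let $\zeta^2\uparrow U^{1/p}V^{\sigma/p}$. This gives
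\[
\varepsilon^2(z-1+\rho_0^\varepsilon)^2+\varepsilon^2(1+b\rho_1^\varepsilon)^2\le1-U^{1/p}V^{\sigma/p}.
\]
The pair $(\rho_0^\varepsilon,\rho_1^\varepsilon)$ does not depend on $z$. Let $(\rho_0,\rho_1)$ be a limit point of it as $\varepsilon\to0$. It still satisfies \eqref{eq:two}, and division by $\varepsilon^2$ shows that for \emph{every} $z\in\mathbb R$,
\[
(z-1+\rho_0)^2+(1+b\rho_1)^2\le\frac1p(z^2+4)+\frac\sigma p\big((z-1)^2+\lambda\big).
\]
The terms in $z^2$ cancel, so the coefficients of $z$ must agree. Hence $\rho_0=1/p$. Taking $z=1$ gives $1+2b\rho_1\le(5+\sigma\lambda)/p\le\lambda+4/p$, that is, $\rho_1\le e^{-W}$.

Put $A=T_\infty(\Lambda/m)$, so that $m\,g_\infty(A)=\Lambda$ and $e^A\le1+m/\Lambda$. With $\rho_0=1/p$, inequality \eqref{eq:two} says $\rho_1\ge\exp(-m\,g_\infty(A/\lambda))$. Since $g_\infty(u)\ge e^{-u}$,
\[
-\frac{ug_\infty'(u)}{g_\infty(u)}\le\frac u{1-e^{-u}}\le1+u .
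\]
Integrating over $[A/\lambda,A]$ with respect to $du/u$ gives $g_\infty(A/\lambda)\le\lambda^{1+A}g_\infty(A)$. Therefore $W\le\Lambda\lambda^{1+A}$, which proves \eqref{eq:explicit}.

Finally take $\lambda=1+\sqrt\Lambda/p$. Then $W=\Lambda+(\frac12+o(1))\sqrt\Lambda$, so $\log(W/\Lambda)/\log\lambda\sim p/(2\Lambda)$.
\end{proof}

Both lower bounds are asymptotically sharp, and stationary a-priori choices suffice.

\begin{theorem}\label{thm:upper}
Let $\varepsilon>0$ and $\Gamma\ge1$. For all sufficiently large $\sigma$ there are $m$, a finite $r\ge1$ and $A>0$ with
\[
\log m\le\Big(\frac{\Gamma^2}{\Gamma^2-1}+\varepsilon\Big)\log\sigma\quad\text{if }\Gamma>1,\qquad
\log m\le\Big(\frac12+\varepsilon\Big)\frac\sigma{\log\sigma}\quad\text{if }\Gamma=1,
\]
such that the stationary scheme with weight exponent $0$ and $\alpha=A\mu_*^2/r$ has $\FF(\delta)\le\Gamma\omega$ for all $K$, $\delta$ and $E$.
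\end{theorem}

\begin{proof}
We regard $\rho$ and $Q$ as functions of $\lambda=\mu^2/\mu_*^2\in(0,\infty)$. Then $\rho=(1-q)^m$ with $q=(1+A/(r\lambda))^{-r}$, and
\begin{equation}\label{eq:D}
D(\lambda):=-\frac{d\log\rho}{d\log\lambda}=m\,d_r(A/\lambda),\qquad
\frac{d\log Q}{d\log\lambda}=\frac m{\sum_{k=0}^{m-1}(1-q)^{-k}}\cdot\frac{rA}{r\lambda+A}.
\end{equation}
The last factor is $d\log q/d\log\lambda$. We showed after \eqref{eq:d} that $d_r$ decreases, so $D$ increases. Both factors in the second formula are nonincreasing in $\lambda$, so $\log Q$ is concave in $\log\lambda$. By \eqref{eq:err}, the $j$th coefficient of the error is
\begin{equation}\label{eq:coef}
\omega\big(\rho(\lambda_j)\lambda_j^{\sigma/2}\xi_j-Q(\lambda_j)\lambda_j^{-1/2}\eta_j\big),\qquad\sum\xi_j^2\le1,\quad\sum\eta_j^2\le1,
\end{equation}
where $\lambda_j=\mu_j^2/\mu_*^2$.

\emph{The case $\Gamma>1$.} Fix any $\beta>\Gamma^2/(\Gamma^2-1)$, and choose $\Gamma^{-2}<\lambda_-<\theta<\lambda_+<1$ with $\beta(1-\theta)>1$. Put $m=\lceil\sigma^\beta\rceil$ and $A=\theta\log m$. In the limit $r=\infty$ we have $q=m^{-\theta/\lambda}$, $\rho\le e^{-mq}$ and $D(1)\ge Am^{1-\theta}$. Hence, as $\sigma\to\infty$,
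\[
m\,q(\lambda_-)\to0,\qquad\rho(\lambda_+)\to0,\qquad D(1)/\sigma\to\infty .
\]
Choose a finite $r=r(\sigma)\ge1$ so large that these three limits persist.

For large $\sigma$ the function $\rho\lambda^{\sigma/2}$ decreases on $[1,\infty)$. Its supremum is therefore at most $\max\{\lambda_+^{\sigma/2},\rho(\lambda_+)\}=o(1)$. Since $r,A\ge1$, the function $q/\sqrt\lambda$ is nondecreasing on $(0,1]$. With $Q\le\min\{1,mq\}$ this gives $\sup Q/\sqrt\lambda\le\lambda_-^{-1/2}$. By \eqref{eq:coef}, $\FF(\delta)/\omega\le\lambda_-^{-1/2}+o(1)$, which is less than $\Gamma$ for large $\sigma$.

\emph{The case $\Gamma=1$.} Put
\[
F(\lambda)=p\,\rho^2\lambda^\sigma+\frac p\sigma\,\frac{Q^2}\lambda .
\]
By Cauchy--Schwarz, the square of \eqref{eq:coef} is at most $\omega^2F(\lambda_j)(\xi_j^2+\sigma\eta_j^2)/p$. So it suffices to achieve $F\le1$ on $(0,\infty)$.

Fix any $\beta\in(\frac12,1)$. Put $m=\lceil e^{\beta p/\Lambda}\rceil$ and $A=T_r(\Lambda/m)$, so that $\rho(1)=1/p$. Write $\lambda=e^{z/p}$. For $r=\infty$ and $\sigma\to\infty$ we have $e^{-A}\sim\Lambda/m$ and $A\sim\beta p/\Lambda$. Uniformly for $|z|\le3$, it follows that $A/\lambda-A\to0$ and $D\sim A\Lambda\sim\beta p$. Thus for every large $\sigma\ge41$ we can fix a finite $r\ge1$ such that
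\begin{equation}\label{eq:band}
p/2\le D\le\sigma\qquad(|z|\le3).
\end{equation}

Let $v=p\rho$. Then $v=1$ at $z=0$, and $d\log v/dz=-D/p$. From $p\lambda F=v^2e^z+(p-v)^2/\sigma$ and $p\lambda\ge p+z$ we get
\[
p\lambda(F-1)\le f(z,v):=v^2e^z-2v+1-z+(1-v)^2/\sigma .
\]
The function $f$ is convex in its second argument. Moreover,
\[
f(z,w)=-k(w-1-\log w)+(1-w)^2/\sigma\qquad\text{for }w=e^{-z/k},\ k=1,2 .
\]
We have $w-1-\log w\ge(w-1)^2/(2\max\{1,w\})$ and $\sigma\ge2e^3$. Hence $f(z,e^{-z})\le0$ and $f(z,e^{-z/2})\le0$ for all $z\ge-3$.

If $|z|\le3$, then $v$ lies between $e^{-z}$ and $e^{-z/2}$ by \eqref{eq:band}, so $f(z,v)\le0$. If $z\ge3$, then $0\le v\le e^{-z/2}$ because $D$ increases. Since $f(z,0)=1-z+1/\sigma<0$, again $f(z,v)\le0$.

It remains to treat $z\le-3$. As $D\le\sigma$ for $\lambda\le1$, we have $p\rho\lambda^\sigma\le1$ there. At $z=-3$ we have $v\ge e^{3/2}>4$, so $pQ=p-v<\sigma-3\le\sigma\lambda$. Thus $Q/\lambda$ is below $\sigma/p$ at $z=-3$, and it equals $\sigma/p$ at $z=0$. Concavity of $\log(Q/\lambda)$ in $z$ gives $Q/\lambda\le\sigma/p$ for all $z\le-3$. Consequently $F\le\rho+Q=1$ in this range too.

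In both cases the bound on $\log m$ follows by taking $\beta$ close to its lower limit.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove \eqref{eq:count}.

\section{Numerical illustration}\label{sec4}

This section evaluates the formulas above for the operator of Example \ref{ex}. No simulation is involved.

\subsection{Saturation rates}
Take $x(t)=\sin2\pi t$ and any fixed $l$. Table \ref{one} lists the exact order of $\Delta(x,\delta)$ given by Corollary \ref{cor}.

\begin{table}[htb]
\centering
\caption{The best possible error as $\delta\to0$, with $L=\log(1/\delta)$}\label{one}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c|cc||}
\hline
number of steps $m$ & $r$ fixed & $r$ unrestricted\\
\hline
fixed & $\delta^{2m/(2m+1)}$ & $\delta^{2m/(2m+1)}$\\
$\lceil L\rceil$ & $\delta L^{1/(2r)}$ & $\delta\sqrt{\log L}$\\
$\lceil L\log L\rceil$ & $\delta L^{1/(2r)}$ & $\delta\sqrt{\log L/\log\log L}$\\
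$\lceil L^2\rceil$ or more & $\delta L^{1/(2r)}$ & $\delta$\\
\hline
\end{tabular}
\end{table}

The experiments of \cite{PW25} use $r=0.8$ and $l=2$, on a different operator. In the present example these exponents give $\delta L^{5/8}$ at best, whereas the classical iterated Tikhonov method reaches $\delta L^{1/2}$.

The assumption that $l$ is fixed matters here. Take $m=1$, $\mu_i=\frac14$ and $l\ge21L$ in \eqref{eq:nu}. Since $S^2\le8$ and $(20/21)^l\le\delta$, we get $\nu\ge\frac18$, and Theorem \ref{thm:law} gives the error $O(\delta)$.

\subsection{Numbers of steps}
Table \ref{two} compares the $\lceil\sigma/2\rceil$ steps that give the optimal order with the lower bound \eqref{eq:explicit} for the optimal constant. We take $\lambda=1+12/\sigma$.

\begin{table}[htb]
\centering
\caption{Steps for the optimal order and for the optimal constant}\label{two}
\renewcommand{\arraystretch}{1.2}
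\begin{tabular}{||c|cccc||}
\hline
$\sigma$ & $200$ & $400$ & $600$ & $1200$\\
\hline
$\Lambda$ & $5.303$ & $5.994$ & $6.399$ & $7.091$\\
$W$ & $9.047$ & $9.824$ & $10.259$ & $10.981$\\
sufficient for the optimal order & $100$ & $200$ & $300$ & $600$\\
necessary for the optimal constant & $>10^4$ & $>10^7$ & $>10^{10}$ & $>10^{19}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}

For operators with $\inf\mu_{j+1}/\mu_j>0$, we have found the saturation rate of the iterated fractional weighted Tikhonov method uniformly in its parameters, and the size of its constant for $1\le\sigma\le2m$. The fractional exponent does not affect the rate for fixed $m$, but it governs what further steps can gain. When $\mu_{j+1}/\mu_j\to1$ and the weight exponent is fixed, the optimal constant costs $\exp((\frac12+o(1))\sigma/\log\sigma)$ steps, and no nonstationary or a-posteriori choice avoids this cost. The lower bounds concern the iteration \eqref{eq:iter} with deterministic noise. They do not cover extrapolation or other linear combinations of its iterates.

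\end{document}
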